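# Reaching the Sensitivity Limit for Pulsations of Unknown Shape with Weighted Photons

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for $\gamma$-ray pulsations must fix its test statistic before the light curve is known. We determine what this ignorance costs when photons carry probability weights. We construct a single test, valid for any number of photons, and compare it with the best test that knows the exact light curve apart from its phase. For every single-peaked light curve, of any width, shape or contrast, the two need the same exposure up to an absolute constant, provided the weights do not span an extreme range. An explicit formula gives this exposure, from the background-dominated to the photon-starved regime. For $K$ peaks the test loses at most a factor of order $K$, and every test must lose this much. For narrow pulses containing many photons, it attains the optimal threshold including the constant. In contrast, the $H$-test loses an unbounded factor on single pulses, whatever number of harmonics is chosen.

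## 1. Introduction

Faint $\gamma$-ray pulsars are commonly found by folding photons with a radio ephemeris and testing the phases for uniformity. The usual statistics, $Z_m^2$ (Buccheri et al. 1983) and $H$ (de Jager et al. 1989), sum the power in the first harmonics. Bickel, Kleijn & Rice (2008, hereafter BKR08) showed that each photon should be weighted by its probability of coming from the source. Kerr (2011) built these weights into the $H$-test and lowered the *Fermi*-LAT flux threshold by a factor of 1.5–2. Bruel (2019) extended the method to sources without a measured spectrum.

The weights settle how to use a photon's energy and direction, but not how to deal with the unknown pulse shape. Kerr (2011) calibrated $H$ for any number of harmonics and argued that taking this number large makes the test omnibus. He left its sensitivity to be simulated, shape by shape. On the other hand, BKR08 point out, following Janssen (2000), that no test is best against all light curves. Two questions remain. What is the least exposure at which a given light curve can be detected at all? And can one test come close to that limit for every light curve a pulsar might have?

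Existing optimality results address special alternatives. The tests of Beran (1969) and BKR08 are locally optimal for a chosen template. Data-driven smooth tests are efficient along certain sequences of converging alternatives (Inglot & Ledwina 1996), and adaptive Poisson tests attain worst-case rates over smoothness classes (Fromont et al. 2011). Closest to our results are the multiscale scan tests, which are sharply optimal for a bump with a single characteristic width (Dümbgen & Spokoiny 2001; Arias-Castro et al. 2005; Chan & Walther 2013; Rivera & Walther 2013). Pulsar peaks, however, are thought to be caustics (e.g., Dyks & Rudak 2003), and a caustic can spread its signal evenly over many widths. In Gaussian noise, a recent preprint (arXiv:2612.47594) gives a variational characterization, up to constants, of the worst-case threshold for any specified set of signals.

Here we answer both questions light curve by light curve, for Poisson data, with no assumption of smoothness, boundedness or low contrast. Section 2 sets up the problem and defines the test. Section 3 gives the formula for the threshold, and Section 4 states the theorems. The proofs are in the Appendix.

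## 2. Tests for Periodicity in Weighted Photons

### 2.1 The Detection Threshold

Phases lie on the circle $[0,1)$. A *light curve* is a probability density $f$ on the circle, including any unpulsed component. We write $g=f-1$ and assume $g\not\equiv0$. We say that $f$ has *at most $K$ peaks* if the circle can be cut into at most $2K$ arcs, inside each of which $f$ is monotone. Jumps, notches and integrable singularities are allowed.

As in BKR08 and Kerr (2011), the spectrum does not depend on phase. In an exposure $T$, the pairs $(w_i,\phi_i)$ of weight and phase then form a Poisson process with intensity

$$
T\,[1+w\,g(\phi-s)]\;\nu(dw)\,d\phi . \tag{1}
$$

Here $s$ is the unknown phase offset. The finite, nonzero measure $\nu$ on $(0,1]$ is the rate of photons of each weight, and is fixed by the spectral model and the instrument response. We put $\nu_2=\int w^2d\nu$. The null hypothesis is $g\equiv0$.

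Fix a false-alarm probability $\alpha\le0.01$ and let $\ell=\log(1/\alpha)$. A test $\chi$ is a rejection rule of level $\alpha$ for each $T$. Following Kerr's 68% criterion, its *threshold* $T_\chi(f)$ is the least exposure beyond which it has power at least $0.68$ for every $s$. The *sensitivity limit* is

$$
T_*(f)=\inf_\chi T_\chi(f),
$$

where the test may be designed with full knowledge of $f$. For a background-dominated source $\nu_2$ scales as the square of the flux, so a factor $b$ in exposure corresponds to $\sqrt b$ in flux.

### 2.2 The $\Lambda$-Test

For $x,y\ge-1$ define

$$
\psi(x)=(1+x)\log(1+x)-x,\qquad \Psi(y)=\int\psi(wy)\,\nu(dw).
$$

Thus $\Psi(y)$ is the Kullback–Leibler information, per unit exposure and phase, in a fractional excess $y$ of the source rate.

Halve the circle repeatedly to obtain the dyadic intervals $\Delta$. For each $\Delta$ and integer $k$, let the trial amplitude $y_{\Delta,k}\ge-1$ be the solution of $T|\Delta|\Psi(y)=|k|$ with the sign of $k$. Values of $k$ without a solution are omitted. With $S=\sum_iw_i$, the evidence for an excess or deficit in $\Delta$ is

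$$
B_\Delta=\sum_k\frac{e^{-S|\Delta|y_{\Delta,k}}}{(|k|+3)^2}\prod_{\phi_i\in\Delta}(1+w_i\,y_{\Delta,k}).
$$

We combine the evidence from all scales by the recursion

$$
V_\Delta=\frac{1-\epsilon}{2}\,(V_{\Delta'}+V_{\Delta''})+\frac{\epsilon}{2}\,(V_{\Delta'}V_{\Delta''}+B_\Delta), \tag{2}
$$

where $\Delta',\Delta''$ are the halves of $\Delta$. Start with $V=0$ below some depth and let that depth tend to infinity. The value on the whole circle increases to a limit $V(\epsilon)$.

The statistic $\Lambda$ is the mean of $\sum_{r\ge1}2^{-r}V(2^{-r})$ over the two dyadic grids with origins $0$ and $1/3$. **The $\Lambda$-test rejects the null hypothesis when $\Lambda\ge1/\alpha$.**

To interpret Eq. (2), let $\mathcal F$ be a family of $M\ge1$ disjoint dyadic intervals. Let $n=n(\mathcal F)$ count the dyadic intervals that contain a member of $\mathcal F$, the members included. Expanding the recursion gives

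$$
V(\epsilon)=\sum_{\mathcal F}\pi_\epsilon(\mathcal F)\prod_{\Delta\in\mathcal F}B_\Delta,\qquad
\pi_\epsilon(\mathcal F)=\Big(\frac{1-\epsilon}2\Big)^{n-2M+1}\Big(\frac\epsilon2\Big)^{2M-1}. \tag{3}
$$

Setting every $B_\Delta=1$ in Eq. (2) shows that $\sum_{\mathcal F}\pi_\epsilon(\mathcal F)\le1$. So $\Lambda$ averages a weighted likelihood over step-function light curves.

Averages of this kind go back to Gregory & Loredo (1992), and weighted likelihoods for step-function profiles were used by Kerr (2019). The recursion is a variant of context-tree weighting (Willems et al. 1995; see also Wong & Ma 2010). Our contribution is the guarantee on its sensitivity.

## 3. Calculating the Information in a Light Curve

Let $G(t)$, $0<t\le1$, be the decreasing rearrangement of $|g|$, that is, its values sorted from largest to smallest. Let $\bar G(u)=u^{-1}\int_0^uG$. We define

$$
I(u)=u\,\Psi\big(\bar G(u)\big)+\int_u^1\Psi\big(G(t)\big)\,dt,
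\qquad
T_0(f)=\inf_{0<u\le1}\frac{\ell+\log(1/u)}{I(u)} . \tag{4}
$$

The quantity $I(u)$ is the information left when the most extreme fraction $u$ of the light curve is unresolved. The numerator is the required significance plus the trials penalty for locating a feature of width $u$.

Two examples show the range of the formula. Below, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

For a box pulse of duty cycle $\delta\le1/2$ and pulsed fraction $p$,

$$
T_0\asymp\frac{\log(1/\alpha\delta)}{\delta\,\Psi(p/\delta)} .
$$

At low contrast this is of order $\delta\log(1/\alpha\delta)/(\nu_2p^2)$. As $\delta\to0$, it becomes the time needed to collect a bounded number of pulsed photons.

For the caustic $g(\phi)=a(|\phi|^{-1/2}-2\sqrt2)$, $|\phi|\le1/2$, with $a\le\sqrt\alpha$, we have $I(u)\asymp\nu_2a^2\log(e/u)$ for $u\ge\alpha$. The same upper bound holds for smaller $u$. Hence $T_0\asymp1/(\nu_2a^2)$, *independently of the significance required*. At this exposure, the count in any one phase window holds only a bounded amount of information, far below $\ell$ when $\alpha$ is small. Such a signal calls for adding evidence across scales.

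Finally, we need a measure of the range of the weights. Let $w_{\max}$ be the top of the support of $\nu$. Let $w_0$ be the median weight of a source photon, i.e., the largest number with $\int_{w\ge w_0}w\,d\nu\ge\frac12\int w\,d\nu$. Put

$$
\Gamma=1+\log_+\!\big[\ell^{-1}\log(w_{\max}/w_0)\big],\qquad \log_+x=\log\max(x,1).
$$

Then $\Gamma=1$ whenever $w_{\max}/w_0\le1/\alpha$. For a $4\sigma$ search, this allows a ratio of more than 15,000.

## 4. Performance in Pulsation Searches

### 4.1 Type I Error

Condition on the weights, and suppose the phases are independent and uniform. For any step function $y(\phi)\ge-1$ with mean $\bar y$, the expectation of $e^{-S\bar y}\prod_i[1+w_iy(\phi_i)]$ is

$$
\prod_i(1+w_i\bar y)\,e^{-w_i\bar y}\le1 .
$$

By Eq. (3), $\Lambda$ is a combination of such terms with coefficients summing to at most one. It is therefore an e-value (Vovk & Wang 2021), and Markov's inequality gives

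$$
P_{\rm null}(\Lambda\ge1/\alpha\mid w_1,w_2,\dots)\le\alpha .
$$

This holds for any number of photons, at any significance, and even if the spectral model is wrong.

### 4.2 Type II Error and Sensitivity

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $\nu$ and every $\alpha\le0.01$.*

*(a) Every light curve satisfies $T_*(f)\ge c\,T_0(f)/\Gamma$.*

*(b) Every light curve with at most $K$ peaks satisfies*

$$
T_\Lambda(f)\le C\inf_{0<u\le1}\frac{\ell+K\log(e/u)}{I(u)}\le 2CK\,T_0(f).
$$

*In particular, if $\Gamma=1$, every single-peaked light curve has*

$$
T_\Lambda(f)\asymp T_*(f)\asymp T_0(f).
$$

The reason is that two costs have the same order. A peak is adequately described by one amplitude for each octave of distance from its summit, so its shape down to width $u$ costs about $\log(1/u)$. A test that knows the shape must pay $\log(1/u)$ anyway to find the phase. The main work is to prove that this last payment cannot be avoided, at any contrast.

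#### 4.2.1 Light Curves with Several Peaks

A test that knows $f$ also knows the separations of its peaks. This advantage is real, and Theorem 1 measures it correctly.

**Theorem 2.** *For every $\nu$, $\alpha\le0.01$, $K\ge1$ and test $\chi$, some light curve with at most $K$ peaks has $T_\chi(f)\ge cK\,T_*(f)$.*

Thus, when $\Gamma=1$,

$$
\inf_\chi\ \sup_{f\text{ with at most }K\text{ peaks}}\ \frac{T_\chi(f)}{T_*(f)}\asymp K .
$$

The $\Lambda$-test attains this order for all $K$ at once.

#### 4.2.2 High Significance and Narrow Pulses

In two important limits nothing is lost, not even a constant factor. Let $D(f)=\int\Psi(g)\,d\phi$.

**Theorem 3.** *(a) Fix $\nu$ and a bounded light curve $f$. As $\alpha\to0$,*

$$
T_\Lambda(f)\sim T_*(f)\sim\ell/D(f).
$$

*(b) Fix a bounded probability density $\rho$ supported on $[0,1]$, and let $f(\phi)=1-p+(p/\delta)\rho(\phi/\delta)$. Let $\delta\to0$, with $\nu$, $p\in(0,1]$ and $\alpha\le0.01$ varying in any way such that $\log(1+w_{\max}p/\delta)=o(\log(1/\alpha\delta))$. Then*

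$$
T_\Lambda(f)\sim T_*(f)\sim\frac{\log(1/\alpha\delta)}{D(f)} .
$$

The condition in (b) says that no single photon supplies an appreciable part of the evidence.

#### 4.2.3 Comparison with the $Z_m^2$ and $H$-Tests

Let $z_k=\sum_iw_ie^{2\pi\mathrm ik\phi_i}/(\sum_iw_i^2)^{1/2}$. The weighted statistics of Kerr (2011) are

$$
Z_m^2=2\sum_{k\le m}|z_k|^2,\qquad H_m=\max_{j\le m}\,[Z_j^2-4(j-1)].
$$

Take $g=a(\mathbf 1_{[0,\delta]}-\delta)$ with $a\le1$ and $\delta\le1/2$, and put $X=T\nu_2a^2\delta$. Theorem 1(b), with $u=\delta$, shows that the $\Lambda$-test detects this pulse once $X\ge C\log(1/\alpha\delta)$.

Now let $a\to0$ with $X$ fixed. By the central limit theorem, $z_1,\dots,z_m$ become independent circular complex normal variables of unit variance.

**Proposition 4.** *In this limit, for every $m$:*

*(a) every level-$\alpha$ test based on $|z_1|^2,\dots,|z_m|^2$ has power below $0.68$ if $X\le\sqrt{\ell/\delta}$;*

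*(b) the $H_m$-test has power below $0.68$ if $X\le0.3/\delta$.*

So the $H$-test needs at least $c/[\delta\log(1/\alpha\delta)]$ times the optimal exposure, and adding harmonics does not help. Nor can any other way of combining the harmonic powers close the gap.

## 5. Discussion

Kerr (2011) noted that weights complicate analytic pulsed upper limits, and proposed simulating ensembles of sources instead. Eq. (4) shows that, for single-peaked light curves and up to constants, the weights enter the sensitivity only through the function $\Psi$. Theorem 3 gives the exact leading term in its two regimes.

Averages of e-values are e-values, so trials are simple to include. Averaging $\Lambda$ over $N$ ephemerides or spectral models, one of which is correct, adds $\log N$ to $\ell$ in Theorem 1(b). Truncating the sums in Section 2.2 lowers $\Lambda$ and so preserves its calibration. Each photon lies in one interval per level, so a fixed truncation can be evaluated in time linear in the number of photons.

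There are limitations. The constants produced by our proof of Theorem 1 are large, and we have not optimized them or run simulations. We therefore claim no practical gain over $H_{20}$ for broad pulses. For an individual light curve with many peaks, we locate $T_*$ only between $cT_0/\Gamma$ and $CKT_0$.

## 6. Conclusion

For single-peaked light curves, not knowing the shape costs only a constant factor in exposure, and for $K$ peaks the optimal price is of order $K$. One test, calibrated at every sample size, attains these limits. In the background-dominated limit, tests that use only harmonic powers cannot.

## Appendix A. Preliminaries

The representation $\psi(x)=x^2\int_0^1(1-t)(1+tx)^{-1}dt$ and elementary calculus give

$$
\frac{x^2}{1+x}\le x\log(1+x)\le2\psi(x)\le x^2,\qquad \psi(bx)\ge b^2\psi(x)\qquad(x\ge0,\ 0\le b\le1), \tag{A1}
$$

$$
\psi(x)\le\psi(-x)\le x^2\qquad(0\le x\le1), \tag{A2}
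$$

$$
(1+x)\log^2(1+x)\le[2+\log_+(1+x)]\,\psi(x)\qquad(x\ge-1). \tag{A3}
$$

With $z=\log(1+x)$, Eq. (A3) reduces to $e^z(z-2)+z+2\ge0$ for $z\ge0$ and to $e^z(z^2-2z+2)\le2$ for $z\le0$. Both follow by differentiation.

The function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi(y)\ge\Psi(|y|)$. Also

$$
\frac{\nu_2y^2}{2(1+y)}\le\Psi(y)\le\frac{\nu_2y^2}{2}\qquad(y\ge0). \tag{A4}
$$

For a Poisson process of intensity $\mu$, the sum of a function $F$ over the points has mean $\int Fd\mu$ and variance $\int F^2d\mu$. The product of $1+F$ has mean $\exp\int Fd\mu$.

Unless marked otherwise, $P$ and $E$ refer to Eq. (1) with $s=0$. Write $g_s=g(\cdot-s)$. The likelihood ratio for offset $s$, and its average, are

$$
L_s=\prod_i[1+w_ig_s(\phi_i)],\qquad L=\int_0^1L_s\,ds .
$$

The power of a level-$\alpha$ test $\chi$, averaged over $s$, is $E_{\rm null}[\chi L]$. We split this according to whether $L>\tau$. Since $L$ is invariant under rotations, we obtain for every $\tau>0$

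$$
\text{average power}\le\alpha\tau+P(L>\tau). \tag{A5}
$$

## Appendix B. The Threshold of the $\Lambda$-Test

Here we prove Theorem 1(b). Rotating $f$ changes neither $I(u)$ nor the number of peaks, so we may absorb $s$ into $f$. Let $g_\Delta$ be the mean of $g$ on $\Delta$, and put

$$
D(\mathcal F)=\sum_{\Delta\in\mathcal F}|\Delta|\,\Psi(g_\Delta).
$$

### B.1 The Evidence from One Family of Intervals

**Lemma B1.** *Let $\mathcal F$ have $M$ members. Put $X=TD(\mathcal F)$ and $d=\max_{\Delta\in\mathcal F}\log_+(1+w_{\max}g_\Delta)$. For $\epsilon=2^{-r}$ and $0<\beta<1$, with probability at least $1-\beta$,*

$$
\log\Lambda\ge X-M-2M\log\Big(3+\frac XM\Big)-\log\frac{2}{\epsilon\,\pi_\epsilon(\mathcal F)}-\sqrt{\frac{(16+2d)X}{\beta}} .
$$

*Proof.* Let $k_\Delta$ be $\lfloor T|\Delta|\Psi(g_\Delta)\rfloor$, taken with the sign of $g_\Delta$. Then $y_\Delta=y_{\Delta,k_\Delta}$ exists and lies between $0$ and $g_\Delta$. Let $y(\phi)$ equal $y_\Delta$ on each $\Delta\in\mathcal F$ and vanish elsewhere, and let $\bar y$ be its mean. Keeping one term of $\Lambda$ gives

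$$
\log\Lambda\ge Y-2\sum_\Delta\log(|k_\Delta|+3)-\log\frac2{\epsilon\,\pi_\epsilon(\mathcal F)},\qquad
Y=\sum_i\big[\log(1+w_iy(\phi_i))-w_i\bar y\big].
$$

By concavity, the sum over $\Delta$ is at most $M\log(3+X/M)$. Since $g_\Delta-y_\Delta$ and $y_\Delta$ do not have opposite signs,

$$
EY=T\sum_\Delta|\Delta|\int\big[(1+wg_\Delta)\log(1+wy_\Delta)-wy_\Delta\big]d\nu\ge T\sum_\Delta|\Delta|\Psi(y_\Delta)\ge X-M,
$$

with the convention $0\log0=0$.

Next, $|\log(1+wy_\Delta)|\le|\log(1+wg_\Delta)|$, so Eq. (A3) gives

$$
\operatorname{Var}Y\le2(2+d)X+2T\nu_2\bar y^2 .
$$

Let $b=\sum_\Delta|\Delta||g_\Delta|$, so that $|\bar y|\le b\le2$. Jensen's inequality and Eq. (A4) give $D(\mathcal F)\ge\Psi(b)\ge\nu_2b^2/6$. Hence $\operatorname{Var}Y\le(16+2d)X$, and Chebyshev's inequality completes the proof. ∎

We have $M\le n(\mathcal F)$. We also have $d\le n(\mathcal F)$, because $1+wg_\Delta\le1/|\Delta|$. Moreover, $\pi_{1/2}(\mathcal F)=4^{-n(\mathcal F)}$ and $2M\log(3+X/M)\le X/4+CM$.

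Taking $\beta=0.32$, we see that the power is at least $0.68$ whenever $TD(\mathcal F)\ge C[\ell+n(\mathcal F)]$. This holds for some $\mathcal F$ as soon as $T>C/\Theta$, where

$$
\Theta=\sup_{\mathcal F}\frac{D(\mathcal F)}{\ell+n(\mathcal F)} .
$$

Theorem 1(b) therefore follows from the next lemma.

### B.2 Choosing the Intervals

**Lemma B2.** *If $f$ has at most $K$ peaks, then $I(u)\le C\,\Theta\,\kappa(u)$ for all $0<u\le1$, where $\kappa(u)=\ell+K\log(e/u)$.*

*Proof.* Cut the circle into at most $4K$ arcs, on each of which $g$ has one sign and $|g|$ is monotone. On each arc, measure distance from the endpoint where $|g|$ is largest, which we call its *head*.

We use the following count. Suppose that all members of $\mathcal F$ have length at least $u/40K$, and that at most $40K$ dyadic intervals of any one length contain a member. Then

$$
n(\mathcal F)\le\sum_{0\le j\le\log_2(40K/u)}\min(2^j,40K)\le CK\log(e/u),
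$$

and therefore

$$
D(\mathcal F)\le C\,\Theta\,\kappa(u). \tag{B1}
$$

*Step 1: the resolved part.* Put $J(u)=\int_u^1\Psi(G)$ and $\delta=u/4K$. We use geometrically growing bins, as in Birgé (1987).

Consider an arc of length $\lambda$, and let $\gamma(t)$ be the value of $|g|$ at distance $t$ from its head. For each integer $j$ with $\delta/2<2^{-j}<\lambda$, choose a dyadic interval $\Delta$ of length $2^{-j-2}$ lying at distances between $2^{-j-1}$ and $2^{-j}$ from the head. Then

$$
|\Delta|\Psi(g_\Delta)\ge2^{-j-2}\Psi(\gamma(2^{-j}))\ge\frac14\int_{2^{-j}}^{\min(2^{1-j},\lambda)}\Psi(\gamma).
$$

The ranges of integration cover $(\delta,\lambda)$. Taken over all arcs, they omit a set of measure at most $u$. The chosen intervals are disjoint, so they form a family with $D(\mathcal F)\ge J(u)/4$.

A dyadic interval of length $q$ that contains a chosen interval comes within $4q$ of a head. There are at most ten such intervals per head. Thus Eq. (B1) applies, and

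$$
J(u)\le C\,\Theta\,\kappa(u). \tag{B2}
$$

*Step 2: an unresolved part of high contrast.* Suppose $\bar G(u)\ge8$. Choose a set $A$ of measure $u$ with $\int_A|g|=u\bar G(u)$. By monotonicity, we can take $A$ to meet each arc in a segment starting at the head.

Let $\mathcal F$ consist of the dyadic intervals that meet $A$ and have the dyadic length in $(u/16K,u/8K]$. Their union $U$ has measure at most $2u$, so there are at most $32K$ of them. Since $g\ge|g|-2$,

$$
\int_Ug\ge u\bar G(u)-4u\ge u\bar G(u)/2 .
$$

Convexity and Eq. (A1) give $D(\mathcal F)\ge2u\Psi(\bar G(u)/4)\ge u\Psi(\bar G(u))/8$. By Eq. (B1),

$$
u\Psi(\bar G(u))\le C\,\Theta\,\kappa(u). \tag{B3}
$$

*Step 3: an unresolved part of low contrast.* Suppose $\bar G(u)<8$. Let $v<u$ be the largest point with $\bar G(v)=8$, or let $v=0$ if there is none. Then $G\le8$ on $(v,u)$, and Eq. (A4) gives

$$
u\Psi(\bar G(u))\le\frac{\nu_2}{u}(8v)^2+\frac{\nu_2}u\Big(\int_v^uG\Big)^2 .
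$$

If $v>0$, the first term is at most $C(v/u)\,v\Psi(8)$. By Step 2, this is at most $C\Theta\,v\kappa(v)/u$. Since $t\kappa(t)$ is increasing, it is at most $C\Theta\kappa(u)$.

For the second term, Cauchy–Schwarz gives $(\int_v^uG)^2\le2\sqrt u\int_v^u\sqrt t\,G^2dt$. By Eq. (A4), Fubini's theorem and Eq. (B2), the term is at most

$$
C\int_0^u\sqrt{t/u}\;\Psi(G(t))\,dt\le C\int_0^u\frac{J(t)}{2\sqrt{tu}}\,dt\le C\,\Theta\,[\kappa(u)+2K].
$$

So Eq. (B3) holds in this case too. Adding Eqs. (B2) and (B3) proves the lemma. ∎

## Appendix C. The Sensitivity Limit

Here we prove Theorem 1(a). We use a truncated second-moment argument (see Ingster & Suslina 2003), with a separate truncation for each phase resolution.

For any integrable $k\ge0$ on the circle, there is a measure-preserving map $r$ to $[0,1]$ such that $k=k^*\circ r$ almost everywhere, where $k^*$ is the decreasing rearrangement (Ryff 1970). Let $k^{(u)}$ be $k$ with its values on $\{r\le u\}$ replaced by their mean. It is a nonincreasing function of $r$. In particular, $I(u)=\int\Psi(|g|^{(u)})$.

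### C.1 The Overlap of Two Rotations

The following is a Poisson analogue of the convolution inequality of O'Neil (1963).

**Lemma C1.** *For all $s$ outside a set of measure at most $u$,*

$$
\iint\frac{w^2k(\phi)\,k(\phi-s)}{1+wk^{(u)}(\phi)}\,d\phi\,d\nu\le6\int\Psi(k^{(u)}).
$$

*Proof.* Write $k=k'+k''$, where $k'$ is the part on $\{r\le u\}$. Let $h$ be the mean of $k$ on that set, so that $\int k'=uh$ and $k''\le h$.

The function $s\mapsto\int k'(\phi)k'(\phi-s)d\phi$ has integral $u^2h^2$. It is therefore at most $uh^2$ outside a set of measure at most $u$. Fix such an $s$ and a weight $w$, and put $q(x)=x^2/(1+x)$. Expand $k(\phi)k(\phi-s)$ into four products.

- The products $k'k'$ and $k'k''$ have denominator $1+wh$. Each contributes at most $u\,q(wh)$.
- For $k''k'$ we use $wk''/(1+wk'')\le wh/(1+wh)$. The contribution is again at most $u\,q(wh)$.
- For $k''k''$, note that $x/(1+x)$ is increasing. The Hardy–Littlewood rearrangement inequality then bounds the contribution by its value at $s=0$, which is $\int q(wk'')$.

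The total is at most $3\int q(wk^{(u)})$. Now use $q\le2\psi$ and integrate over $w$. ∎

### C.2 Factoring the Likelihood Ratio

Let $g_\pm$ be the positive and negative parts of $g$. Split the photons into independent Poisson processes $\Xi'$ and $\Xi$, with intensities $T(1-wg_-)\,d\nu\,d\phi$ and $Twg_+\,d\nu\,d\phi$. Then $L_s\le Q_uR_{s,u}$, where

$$
Q_u=\prod_{\Xi}\big(1+w|g|^{(u)}\big),\qquad
R_{s,u}=\prod_{\Xi'}(1+wg_s)\prod_\Xi\Big(1+\frac{w|g_s|}{1+w|g|^{(u)}}\Big).
$$

The factor $Q_u$ absorbs the large fluctuations and does not depend on $s$. Since $\int g_s=0$,

$$
\log ER_{s,u}\le T\nu_2\int g_-\,(g_s)_-\,d\phi+T\iint\frac{w^2|g|\,|g_s|}{1+w|g|^{(u)}}\,d\phi\,d\nu .
$$

Apply Lemma C1 to $|g|$ and to $g_-$. For $g_-$ the denominator in the lemma is at most 2, and $\int\Psi(g_-^{(u)})\le I(u)$. We obtain a set $\mathcal E_u$ of measure at most $2u$ such that

$$
ER_{s,u}\le e^{18TI(u)}\qquad(s\notin\mathcal E_u). \tag{C1}
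$$

On $\{r\le u\}$, the function $|g|^{(u)}$ is the mean of $|g|$. Hence Eq. (A1) gives

$$
E\log Q_u\le T\iint w|g|^{(u)}\log\big(1+w|g|^{(u)}\big)\,d\phi\,d\nu\le2TI(u). \tag{C2}
$$

### C.3 Controlling All Resolutions at Once

Let $T=\eta T_0$ with $\eta\le1/1280$. For $j\ge0$, put $\ell_j=2^j\ell$ and $u_j=e^{-\ell_j}$. By Eq. (4),

$$
TI(u_j)\le2\eta\ell_j .
$$

Let $\Omega$ be the event that $\log Q_{u_j}\le\ell_j/8$ for all $j$. We show that $P(\Omega)\ge0.8$ if $\eta=c/\Gamma$.

Write $\log Q_{u_j}\le Y_j+Y_j'$, where

$$
Y_j=\sum_\Xi\log\big[1+w\min(|g|^{(u_j)},1/w_0)\big],\qquad Y_j'=\sum_\Xi\log_+\big(w_0|g|^{(u_j)}\big).
$$

Eq. (C2) gives $EY_j\le4\eta\ell_j$. The summands of $Y'_j$ do not depend on $w$. Photons with $w\ge w_0$ contribute at least half of its mean, and for them the summand is at most $\log(1+w|g|^{(u_j)})$. So $EY'_j\le8\eta\ell_j$.

Let $N(t)$ count the points of $\Xi$ with $r(\phi)\le t$. This is a time-changed Poisson process, so $N(t)/EN(t)$ is a reversed martingale of mean one. By Doob's inequality, with probability at least $0.9$ we have $N(t)\le10\,EN(t)$ for all $t$.

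Each $Y'_j$ sums a nonnegative, nonincreasing function of $r$. Such a function is a mixture of indicators of initial intervals. On the event just described, therefore,

$$
Y'_j\le10\,EY'_j\le\ell_j/16\qquad\text{for all }j.
$$

The summands of $Y_j$ lie between $0$ and $b=\log(1+w_{\max}/w_0)$, so $\operatorname{Var}Y_j\le4\eta b\ell_j$. The Markov and Chebyshev inequalities give

$$
\sum_jP(Y_j>\ell_j/16)\le C\eta\sum_j\min(1,b/\ell_j)\le C\eta\Gamma .
$$

For $\eta=c/\Gamma$ with $c$ small, this is at most $0.1$. Hence $P(\Omega)\ge0.8$.

### C.4 Bounding the Power

Assign each offset $s$ to the first $j$ with $s\notin\mathcal E_{u_j}$. Almost every $s$ is assigned. For $j\ge1$, the offsets assigned to $j$ have measure at most $2u_{j-1}=2e^{-\ell_j/2}$.

For an offset assigned to $j$, Eq. (C1) gives

$$
E[L_s\mathbf 1_\Omega]\le e^{\ell_j/8+36\eta\ell_j}\le e^{\ell_j/4}.
$$

Therefore, since $\alpha\le0.01$,

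$$
\alpha\,E[L\mathbf 1_\Omega]\le\alpha^{3/4}+2\alpha\sum_{j\ge1}\alpha^{2^j/4}\le0.034 .
$$

By Eq. (A5), the average power of any test is at most

$$
0.2+\inf_\tau\big(\alpha\tau+E[L\mathbf 1_\Omega]/\tau\big)\le0.2+2\sqrt{0.034}<0.68 .
$$

Thus $T_*\ge cT_0/\Gamma$, which proves Theorem 1(a). ∎

## Appendix D. Special Light Curves

### D.1 Several Peaks: Proof of Theorem 2

Divide the circle into $N\ge1/\alpha$ equal bins, with $N$ large in terms of $K$. For a union $B$ of $K$ bins, let $f_B=1+a(\mathbf 1_B-K/N)$ with $a=0.1$. This light curve has at most $K$ peaks.

*Unknown $B$.* Take $T_1=N\log N/(2\nu_2a^2)$, and average the likelihood ratio over a uniformly random $B$. Let $O$ be the number of bins shared by two independent choices of $B$. The null second moment of the average is at most

$$
E\exp(T_1\nu_2a^2O/N)=E\,N^{O/2}\le1+\sum_{j\ge1}\binom Kj\Big(\frac KN\Big)^jN^{j/2}\le2 .
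$$

By Cauchy–Schwarz, any test has average power at most $\sqrt{2\alpha}<0.68$ at exposure $T_1$. Hence $T_\chi(f_B)\ge T_1$ for some $B$.

*Known $B$.* Reject when $L\ge1/\alpha$. This test has level $\alpha$, and its power does not depend on the offset. Put $X=T\nu_2a^2K/N$.

For $|s|\le1/8N$,

$$
\int gg_s\ge a^2\Big(\frac{7K}{8N}-\frac{K^2}{N^2}\Big),\qquad \int g^2\le\frac{a^2K}{N}.
$$

Since $\log(1+x)\ge x-0.6x^2$ for $|x|\le0.1$, for large $N$ we get

$$
E\log L_s\ge T\nu_2\Big(\int gg_s-0.66\int g^2\Big)\ge0.2X,\qquad\operatorname{Var}\log L_s\le2X .
$$

By Jensen's inequality, $\log L+\log4N$ is at least the mean of $\log L_s$ over these offsets. That mean obeys the same two moment bounds. Chebyshev's inequality now gives power $0.68$ once $X\ge C\log(N/\alpha)$. Thus $T_*(f_B)\le CT_1/K$ for every $B$. ∎

### D.2 Exact Thresholds: Proof of Theorem 3

Fix $0<\eta<1$. Since $T_*\le T_\Lambda$, it suffices to bound $T_\Lambda$ from above and $T_*$ from below. For the lower bounds we use

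$$
E\log L_0=TD(f),\qquad\operatorname{Var}\log L_0\le(2+d_0)TD(f),\qquad E[L_s/L_0]\le1, \tag{D1}
$$

where $d_0=\log(1+w_{\max}\sup g)$. The variance bound follows from Eq. (A3).

**(a)** Let $\mathcal F$ consist of all dyadic intervals of one depth. As the depth grows, $D(\mathcal F)\to D(f)$, uniformly in the offset. At a fixed depth, Lemma B1 gives $\log\Lambda\ge(1-o(1))TD(\mathcal F)$ with probability tending to one as $T\to\infty$. Hence $T_\Lambda\le(1+\eta)\ell/D(f)$ for small $\alpha$.

Conversely, let $T=(1-\eta)\ell/D(f)$. By Eq. (D1), $L\le e^{(1-\eta/2)\ell}$ with probability tending to one. By Eq. (A5), the average power of every test tends to zero.

**(b) Upper bound.** Put $\lambda=\log(1/\alpha\delta)$, and choose $j$ with $3\delta<2^{-j}\le6\delta$. At depth $j$, the endpoints of the two grids are at least $2^{-j}/3>\delta$ apart. So in one of the grids, the pulse lies within a single interval of that depth.

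Divide this interval into $M$ equal dyadic parts, which form $\mathcal F$. For fixed $M$ and $\epsilon$, Eq. (3) gives

$$
-\log\pi_\epsilon(\mathcal F)\le(1+2\epsilon)\log(1/\delta)+O(1).
$$

We next compare $D(\mathcal F)$ with $D(f)$. Fix $w$, and put $b=wp/\delta\le1/\delta$ and $R=\sup\rho\ge1$. By Eq. (A1), the function $v\mapsto\psi(bv)$ has Lipschitz constant at most $2R\psi(b)$ on $[0,R]$. Together with Eq. (A2), this gives, for $v\in[0,R]$,

$$
|\psi(b(v-\delta))-\psi(bv)|\le2R\delta\,\psi(b)\mathbf 1_{v>0}+b^2\delta^2 .
$$

Since $b/\log(1+b)$ is increasing, Eq. (A1) also gives $b^2\delta^2\le2\delta\psi(b)/\log(1+1/\delta)$.

Let $\rho_M$ be $\rho$ averaged over the rescaled members of $\mathcal F$. Then, uniformly in $w$, $p$ and the offset,

$$
\int\psi(wg)\,d\phi=\delta\Big[\int\psi(b\rho)+o(\psi(b))\Big],\qquad
\sum_{\Delta\in\mathcal F}|\Delta|\psi(wg_\Delta)=\delta\Big[\int\psi(b\rho_M)+o(\psi(b))\Big].
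$$

The two integrals in brackets differ by at most $2R\psi(b)\|\rho-\rho_M\|_1$. The first is at least $\psi(b)$, by Jensen's inequality. Moreover, $\|\rho-\rho_M\|_1\to0$ as $M\to\infty$, uniformly in the placement of the grid.

Integrating over $w$, we can therefore fix $M$ so that $D(\mathcal F)\ge(1-\eta/4)D(f)$ for all small $\delta$. Fix also $\epsilon\le\eta/8$.

If $T\ge(1+\eta)\lambda/D(f)$, then $X=TD(\mathcal F)\ge(1+\eta/2)\lambda$. By assumption, $d=o(\lambda)$. Lemma B1 then gives, with probability tending to one,

$$
\log\Lambda\ge(1-o(1))X-(1+\eta/4)\log(1/\delta)\ge\ell .
$$

**Lower bound.** Let $T=(1-\eta)\lambda/D(f)$. Since $d_0=o(\lambda)$, Eq. (D1) gives $L_0\le e^{(1-\eta/2)\lambda}$ with probability tending to one. The ratio $\int_{|s|\le\delta}L_s\,ds/L_0$ has mean at most $2\delta$. Hence, with probability tending to one,

$$
\int_{|s|\le\delta}L_s\,ds\le\delta\,e^{(1-\eta/4)\lambda}=e^{-\eta\lambda/4}/\alpha .
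$$

For all other offsets the two pulses are disjoint, so $EL_s=\exp(-T\nu_2p^2)\le1$. Their total contribution to $L$ exceeds $\alpha^{-1/2}$ with probability at most $\sqrt\alpha$.

Apply Eq. (A5) with $\tau=\alpha^{-1/2}+e^{-\eta\lambda/4}/\alpha$. The average power is at most $2\sqrt\alpha+o(1)<0.68$. ∎

### D.3 Harmonic Powers: Proof of Proposition 4

In the limit, the mean of $z_k$ has squared modulus $\mu_k=T\nu_2|\hat g_k|^2$, where $\hat g_k$ is the $k$th Fourier coefficient of $g$. We have $\mu_k\le X\delta$, and Parseval's identity gives $\sum_{k\ge1}\mu_k\le X/2$.

**(a)** The likelihood ratio for $|z_k|^2$ is that for $z_k$, averaged over the argument of its mean. Its null second moment is

$$
\int_0^1\exp(2\mu_k\cos2\pi t)\,dt\le e^{\mu_k^2}.
$$

By independence and Cauchy–Schwarz, the power is at most $[\alpha\exp(X^2\delta/2)]^{1/2}$. When $X\le\sqrt{\ell/\delta}$, this is at most $\alpha^{1/4}<0.68$.

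**(b)** If $X\le0.3/\delta$, then

$$
E\exp(|z_k|^2/2-1)=2e^{\mu_k-1}\le1 .
$$

So $\exp[(Z_j^2-4j)/4]$ is a nonnegative supermartingale in $j$, starting from 1. The maximal inequality gives $P(H_m\ge h)\le e^{1-h/4}$ for every $m$.

Under the null hypothesis $H_m\ge Z_1^2$, which has a $\chi^2_2$ distribution. The critical value is therefore at least $2\ell$, and the power is at most $e\sqrt\alpha<0.68$. ∎
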